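# Non-vacuous PAC-Bayes risk certificates are hard to find, whatever the architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether a good PAC-Bayes risk certificate can be found efficiently when one exists. Suppose that a small convolutional network with a Gaussian prior and a diagonal Gaussian posterior has a certificate of $n^{-1+o(1)}$ on $n$ examples. Unless NP has randomized quasi-polynomial time algorithms, no efficient method can guarantee a certificate noticeably below $1/2$. The gap is essentially the largest possible. It persists when the method may switch to any other architecture, data-independent prior and family of posteriors, and it holds on data for which a train/test split easily certifies a risk of $O(1/n)$. The same conclusion holds when a single neuron has a certificate of $n^{-a}$, for any $a<1/3$. In the other direction, a polynomial-time algorithm finds a vanishing certificate for the neuron whenever $a>1/2$.

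## 1 Introduction

A risk certificate is an upper bound on the true risk of a classifier that can be computed from data. PAC-Bayes certificates need no test set and can serve as training objectives (Germain et al., 2009; Dziugaite and Roy, 2017). For neural networks with data-independent priors, however, they remain far looser than those given by a train/test split.

García-Pérez, Parrado-Hernández and Shawe-Taylor (2025) consider two remedies. The first is better optimization. They differentiate Maurer's bound implicitly, link the zero-one loss to a surrogate, and argue that a suitable weight on the KL term gives access to the best certificate. The second, left for future work, is to design architectures better suited to PAC-Bayes analysis.

Together these raise a question that hardness results for a fixed model do not answer. Suppose that a simple network has an excellent certificate. Can an efficient algorithm find any non-vacuous certificate, if it is free to choose the architecture?

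This paper makes the following contributions:

- A negative answer from a worst-case complexity assumption, with the optimal gap between $n^{-1+o(1)}$ and $1/2-o(1)$.
- A negative answer, with a polynomial gap, when the simple network is a single neuron with a Gaussian prior.
- An algorithm for that neuron that competes with all posteriors, and shows that its gap cannot be as large as in the first result.

## 2 Searching for risk certificates

Let $S$ consist of $n\ge8$ independent examples from a distribution $Z$ on $[-1,1]^D\times\{\pm1\}$. For a distribution $Q$ over classifiers, $L(Q)$ and $\hat L_S(Q)$ are its true and empirical zero-one risks. Fix $\delta\in(0,1/10]$ and a prior $Q_0$ independent of the data. The certificate of $Q$ is

$$B_S(Q)=\mathrm{kl}^{-1}(\hat L_S(Q),K),\qquad K=\frac{\mathrm{KL}(Q\|Q_0)+\log(2\sqrt n/\delta)}{n},$$

where $\mathrm{kl}^{-1}(p,K)=\sup\{q\in[p,1]:\mathrm{kl}(p\|q)\le K\}$.

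**Theorem 2.1 (Maurer, 2004).** With probability at least $1-\delta$, every $Q$ satisfies $L(Q)\le B_S(Q)$.

García-Pérez et al. (2025) prove that $\mathrm{kl}^{-1}(p,K)\le p+K+\sqrt{2pK}$. Also, $\mathrm{kl}(p\|q)\le-\log(1-q)$ for $p\le q$. Hence

$$\max\{\hat L_S(Q),\,1-e^{-K}\}\le B_S(Q)\le2\big(\hat L_S(Q)+K\big).\tag{1}$$

Every certificate is therefore at least $1/n$. If $B_S(Q)\le1/2$, then $K\le2B_S(Q)$ and $\mathrm{KL}(Q\|Q_0)\le n$.

### 2.1 Certifiers

A *certifier* is a randomized algorithm that works in two stages. Knowing $n$ and $D$, it fixes a measurable hypothesis space and a prior. It then reads $S$ and outputs a number $b$. The only requirement is that, for every $S$,

$$b\ge\inf_Q B_S(Q)\quad\text{with probability at least }9/10.$$

The definition covers any architecture, random initialization, surrogate loss, KL modulation and relaxation of Maurer's bound. Monte Carlo estimation of the empirical risk is covered by the failure probability. A grid of priors with a union bound is covered by their mixture.

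### 2.2 Two reference models

Both models have the prior $\mathcal N(0,I)$ on their weights. The *neuron* is $x\mapsto\operatorname{sign}\langle w,x\rangle$.

The *convolutional network* gives each coordinate $i$ a distinct, fixed position code $c_i\in\{\pm1\}^{\lceil\log_2D\rceil}$. It applies a $1\times1$ convolution, a ReLU, sum pooling and a linear output:

$$x\mapsto\operatorname{sign}\Big(\alpha_0+\sum_{r=1}^{F}\alpha_r\sum_{i=1}^D\operatorname{ReLU}\langle\psi_r,(x_i,c_i,1)\rangle\Big).$$

Here $F=\lceil\exp(\log^{0.95}n)\rceil$, so the network has $n^{o(1)}$ weights when $D$ is polynomial in $n$.

### 2.3 Earlier lower bounds

**Restricted hypotheses.** Finding a halfspace that beats random guessing is NP-hard even when a nearly perfect one exists (Guruswami and Raghavendra, 2009). Diakonikolas, Kane and Manurangsi (2019) prove hardness results with a margin. These leave open a change of architecture.

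**Unrestricted hypotheses.** Under average-case or lattice assumptions, noisy halfspaces are hard to learn with any hypothesis (Daniely, 2016; Tiegel, 2023). In those results the optimal error is not polynomially small in the dimension. There are also barriers to basing such hardness of learning on NP-hardness (Applebaum, Barak and Xiao, 2008).

**Short programs.** The closest work is by Hirahara (2022). He uses secret sharing to show that the length of the shortest accurate program is NP-hard to approximate within $D^{1/(\log\log D)^{O(1)}}$, where $D$ is the input length. The plan of forcing every accurate hypothesis to store a random secret is taken from his work. His reduction runs in polynomial time and gives a subpolynomial gap. The one below runs in quasi-polynomial time and gives the optimal gap for certificates.

**Statistical limits.** Livni and Moran (2020) give learnable problems on which no good PAC-Bayes certificate exists. The obstacle studied here arises even when one does exist.

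## 3 Hardness of non-vacuous certificates

The main contribution is the following reduction.

**Theorem 3.1.** Take as reference model either the convolutional network with $0<a<1$, or the neuron with $0<a<1/3$. There are $c>0$ and a randomized reduction with the following properties.

Given a 3-CNF formula with at most $N$ variables and clauses, the reduction chooses a distribution $Z$ and draws a sample $S$ of size $n=2^{\Theta(\log^5N)}$ in dimension $D=O(n^5)$. It runs in time polynomial in $n$. As $N\to\infty$:

1. With probability $1-o(1)$, a linear classifier read off from the first example has true risk at most $e^{-n/16}$.
2. If the formula is satisfiable, then with probability $1-o(1)$ the reference model has a diagonal Gaussian posterior with $B_S(Q)\le n^{-a}$.
3. If the formula is unsatisfiable, fix any hypothesis space and any prior, independently of the coins of the reduction. With probability at least $1-\delta-o(1)$, every posterior has $B_S(Q)\ge\frac12-n^{-c}$.

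For the convolutional network, the bounds in parts 2 and 3 can be taken to be $n^{-1+o(1)}$ and $\frac12-n^{-1/2+o(1)}$.

*Proof.* See Appendix A.

**Corollary 3.2.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}N})$, and take the reference model, $a$ and $c$ as above. No quasi-polynomial time certifier outputs $b<\frac12-n^{-c}$ with probability at least $2/3$ on every sample for which the reference model has a diagonal Gaussian posterior with $B_S(Q)\le n^{-a}$.

*Proof.* Run the certifier on the sample of Theorem 3.1 and accept if $b<\frac12-n^{-c}$. A satisfiable formula is accepted with probability at least $2/3-o(1)$. An unsatisfiable one is accepted with probability at most $\delta+1/10+o(1)\le1/5+o(1)$. ∎

By part 1, on these same samples one can train on one example, test on the others, and certify a risk of $O(1/n)$. So for satisfiable formulas learning is easy and an excellent PAC-Bayes certificate exists, yet finding a non-vacuous one is hard.

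Sharpening Maurer's inequality would not help. The proof of part 3 shows that every posterior with $\mathrm{KL}(Q\|Q_0)\le n$ has *true* risk at least $\frac12-n^{-c}$.

### 3.1 Insights on the reduction

The proof has two ingredients. The first is a linear system that has a very sparse solution when the formula is satisfiable, and only dense approximate solutions otherwise. Hardness of sparse solutions goes back to Arora et al. (1997), and no priority is claimed for the sparsity gap itself. A numerically stable form is needed here, so a full proof is included.

Round $N$ up to a large power of two, and put

$$N=2^\ell,\qquad M=2^{\ell^5},\qquad k=2^{\lceil\ell^{9/2}\rceil}=M^{o(1)}.$$

**Proposition 3.3.** In time polynomial in $M$, the formula can be mapped to an integer $d\times d$ matrix $A$ with $M\le d\le kM$ and entries of magnitude at most $k$. With coordinates numbered from $0$, it has these properties.

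(i) If the formula is satisfiable, some integer vector $w^*$ has $Aw^*=0$, $w_0^*=1$ and $\|w^*\|_1\le k$.

(ii) Otherwise, for all $w\in\mathbb R^d$ and $\rho>0$,

$$\|Aw\|_1+\sum_i\min(|w_i|,\rho)\ge\frac1k\min(|w_0|,\rho M).$$

*Proof.* See Appendix B.

The second ingredient passes from linear functions to arbitrary classifiers. A signal $\pm s$ is hidden under noise and then translated by a secret point $f$ of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Write $\hat\nu(w)=\mathbb E_{\xi\sim\nu}e^{i\langle w,\xi\rangle}$.

**Lemma 3.4.** Let $s\in\mathbb R^d$, $\kappa>0$ and a probability measure $\nu$ on $\mathbb R^d$ satisfy

$$1-|\hat\nu(w)|^2\ge\kappa\sin^2\langle w,s\rangle\qquad\text{for all }w\in2\pi\mathbb Z^d.\tag{2}$$

Let $\Xi$ be the sum of $t$ independent draws from $\nu$. For a measurable $H:\mathbb T^d\to[-1,1]$, define

$$\alpha(f)=\tfrac12\,\mathbb E\big[H(f+s+\Xi)-H(f-s+\Xi)\big].$$

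If $f$ is uniform on $\mathbb T^d$, then $\mathbb Ee^{\lambda\alpha(f)}\le\exp\big(\lambda^2/(\kappa t)\big)$ for all real $\lambda$.

*Proof.* See Appendix A.

The noise will lie in the row space of $A$ and on $t$ random coordinates. A sparse solution $w^*$ usually misses those coordinates. It then recovers the label from just one number about the secret, namely $\langle w^*,f\rangle$.

When the formula is unsatisfiable, Proposition 3.3 gives (2). The lemma then forces every useful posterior to hold on the order of $\kappa t$ nats about $f$, and the KL term charges for them in any architecture.

Part 1 of the theorem is obtained separately. The input gets an extra block from which the label is easy to learn, but only by storing many bits. Such distributions are known from Brown et al. (2021) and Feldman, Kornowski and Lyu (2025).

## 4 An algorithm that optimizes certificates for a neuron

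For the neuron, the exponent in Theorem 3.1 cannot be pushed to $1$.

**Theorem 4.1.** Let $S$ have nonzero rational inputs. Let $b^*=\inf_QB_S(Q)$, over all posteriors of the neuron. A polynomial-time algorithm returns a Gaussian posterior $Q$, with a full covariance matrix, such that

$$B_S(Q)\le C\,n\,(b^*)^2,$$

where $C$ is an absolute constant. In particular, $B_S(Q)\to0$ if $b^*\le n^{-a}$ with $a>1/2$.

*Proof.* See Appendix A.

The algorithm adds one margin constraint at a time and discards small groups of examples that are too expensive to fit together. Its constraints are those of confidence-weighted learning (Crammer, Dredze and Pereira, 2008). Its progress estimate adapts the method of inscribed ellipsoids (Tarasov, Khachiyan and Erlikh, 1988).

## 5 Conclusions

Better objectives and better architectures cannot, even together, guarantee a non-vacuous certificate whenever a small network has an excellent one. Such a guarantee must use further properties of the data, a data-dependent prior, or a special reference model as in Theorem 4.1.

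The results are asymptotic and worst-case. They do not determine what can be certified on a particular dataset such as CIFAR-10. Two questions are left open here: the range $1/3\le a\le1/2$ for the neuron, and whether the reduction can be made polynomial.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.4

The proof uses the principle that a small entropy increment implies near invariance under translations, as in Erschler and Karlsson (2010). Condition (2) transfers that invariance from the noise to the signal.

Let $\varphi_0$ be the density on $\mathbb T^d$ proportional to $e^{\lambda\alpha}$. Define

$$\varphi_{j+1}=\varphi_j*\nu,\qquad \mathcal E_j=\int\varphi_j\log\varphi_j\ge0,\qquad \bar\alpha=\int\varphi_0\,\alpha.$$

Fix $j<t$, and write $r=\sqrt{\varphi_j}$ and $r_z=r(\cdot-z)$. The inequality $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2$ gives

$$\mathcal E_j-\mathcal E_{j+1}=\mathbb E_{\xi\sim\nu}\mathrm{KL}\big(\varphi_j(\cdot-\xi)\,\|\,\varphi_{j+1}\big)\ge\mathbb E\|r_\xi-\sqrt{\varphi_{j+1}}\|_2^2\ge\mathbb E\|r_\xi-\mathbb Er_\xi\|_2^2.$$

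By Parseval's identity and (2), the last quantity is

$$\sum_w|\hat r(w)|^2\big(1-|\hat\nu(w)|^2\big)\ge\kappa\sum_w|\hat r(w)|^2\sin^2\langle w,s\rangle=\frac\kappa4\|r_s-r_{-s}\|_2^2.$$

Convolution with $\nu$ contracts $L^1$, and $\|r_s+r_{-s}\|_2\le2$. By Cauchy–Schwarz,

$$|\bar\alpha|\le\tfrac12\|\varphi_t(\cdot-s)-\varphi_t(\cdot+s)\|_1\le\tfrac12\|r_s^2-r_{-s}^2\|_1\le\|r_s-r_{-s}\|_2.$$

Summing over $j<t$ gives $\mathcal E_0\ge\kappa t\bar\alpha^2/4$. Therefore

$$\log\mathbb Ee^{\lambda\alpha(f)}=\lambda\bar\alpha-\mathcal E_0\le\lambda\bar\alpha-\frac{\kappa t}4\bar\alpha^2\le\frac{\lambda^2}{\kappa t}.\qquad∎$$

### A.2 Proof of Theorem 3.1

**The distribution.** Take $A$ from Proposition 3.3 and set

$$\gamma=M^{-6},\qquad\sigma=4kd\gamma,\qquad t=\lfloor\sqrt M\rfloor.$$

The remaining parameters depend on the reference model.

- For the convolutional network, $m=1$ and $n=\lfloor M^{1/4}\rfloor$.
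- For the neuron, $m=M$ and $n=\lfloor M^{3/2-\varepsilon}\rfloor$. Here $\varepsilon\in(0,1/2)$ is a rational with $(1/2-\varepsilon)/(3/2-\varepsilon)>a$.

Let $\nu$ be the law of $\sigma(A^\top g+g'e_I)$, where $g\sim\mathcal N(0,I_d)$, $g'\sim\mathcal N(0,1)$ and the uniform coordinate $I$ are independent.

The reduction draws independent secrets $f_1,\dots,f_m$, uniform on $[0,1)^d$, and $\theta\sim\mathcal N(0,I_{n^5})$. These determine $Z$. To generate an example, draw independently a uniform label $y$, a uniform $j\in[m]$, a sum $\Xi$ of $t$ draws from $\nu$, and $g''\sim\mathcal N(0,I_{n^5})$. Put

$$u=(f_j+y\gamma e_0+\Xi)\bmod1,\qquad v=\operatorname{sign}(y\theta/n+g'').$$

Round each coordinate of $u$ down to a multiple of $\gamma^2$. The input is

$$x=(u,\ e_j,\ \gamma^2n^{-5}v)\in[-1,1]^D,\qquad D=d+m+n^5=O(n^5).$$

Every scalar that is rounded or thresholded has a marginal density bounded by $1$. Generating the variables to precision $2^{-M}$ therefore produces $S$ in polynomial time, up to total variation error $o(1)$.

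**Part 1.** Consider the classifier $\operatorname{sign}\langle y_1v_1,v\rangle$, built from the first example. Over the draw of $\theta$, that example and a test example, the $n^5$ products $y_1v_{1,i}\,yv_i$ are independent signs. Their mean is

$$\frac2\pi\arcsin\frac1{n^2+1}\ge\frac1{2n^2}.$$

By Hoeffding's inequality the expected risk is at most $e^{-n/8}$. Markov's inequality gives the claim.

**Part 2.** With probability at least $1-2dm\gamma M^3=1-o(1)$, every coordinate of every $f_j$ is at distance at least $\gamma M^3$ from $\{0,1\}$. Fix such secrets.

Given the $t$ indices $I$, each coordinate of $\Xi$ is a centered Gaussian with variance at most $\sigma^2t(dk^2+1)\le\gamma^2M^{7/2+o(1)}$. Thus reduction modulo $1$ changes nothing, except with probability at most $e^{-M}$.

Call an example *regular* if reduction modulo $1$ changes nothing and none of its $t$ indices lies in the support of $w^*$. An example is irregular with probability at most $tk/d+e^{-M}\le M^{-1/2+o(1)}$. Define

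$$\mu=\big(w^*,\ (-\langle w^*,f_j\rangle)_{j\le m},\ 0\big).$$

Its entries have magnitude at most $k$. Since $Aw^*=0$, every regular example satisfies

$$y\langle\mu,x\rangle\ge\gamma-k\gamma^2\ge\gamma/2.\tag{3}$$

*The neuron.* Let $Q$ have mean $\mu$, standard deviation $\gamma^2$ on the first $d+m$ weights, and standard deviation $1$ on the others. Then

$$\mathrm{KL}(Q\|Q_0)\le(d+m)\big(k^2/2+2\log(1/\gamma)\big)=M^{1+o(1)}.$$

The standard deviation of $\langle w,x\rangle$ under $Q$ is at most $\gamma^2\sqrt{d+2}$. By (3), $Q$ errs on a regular example with probability at most $1/n$. By Markov's inequality, the fraction of irregular examples is at most $M^{-1/2+o(1)}$ with probability $1-o(1)$. Now (1) gives $B_S(Q)\le M^{-1/2+\varepsilon+o(1)}\le n^{-a}$.

*The convolutional network.* Here all $n$ examples are regular with probability $1-o(1)$. Let $p=\lceil\log_2D\rceil$. The filter $(1,2c_i,1-2p)$ has preactivation $x_i+1\ge0$ at position $i$, and a negative preactivation at every other position. Its pooled output is therefore $x_i+1$.

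Use one such filter for each $i$ in the support of $w^*$, with output weight $w_i^*$. This is possible because $k\le F$ for large $N$. Set $\alpha_0=-\langle w^*,f_1\rangle-\sum_iw_i^*$, and set the remaining weights to zero. The score of the resulting network is $\langle\mu,x\rangle$.

Let $Q$ be centered at these weights, with standard deviation $\gamma^2$. There are $n^{o(1)}$ weights, each with a mean of magnitude $n^{o(1)}$, so $\mathrm{KL}(Q\|Q_0)=n^{o(1)}$.

Within $\ell_\infty$ distance $1$ of the mean, the score is $Dn^{o(1)}$-Lipschitz in the weights for that norm. With probability at least $1-1/n$, no weight moves by more than $\gamma^2M$. The score then moves by at most $\gamma^2M^{9/4+o(1)}<\gamma/2$. By (3) and (1), $B_S(Q)\le n^{-1+o(1)}$.

**Part 3.** The first step is to check (2) with $s=\gamma e_0$ and $\kappa=1/(12k^2)$. The characteristic function of the noise is

$$\hat\nu(w)=e^{-\sigma^2\|Aw\|_2^2/2}\cdot\frac1d\sum_ie^{-\sigma^2w_i^2/2}\in[0,1].$$

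Let $r=\min(1,\gamma|w_0|)$. There is nothing to prove if $r=0$. Otherwise apply Proposition 3.3(ii) to $\gamma w$ with $\rho=r/M$. One of the following holds.

- $\gamma\|Aw\|_1\ge r/(2k)$. Then $\sigma\|Aw\|_2\ge r$.
- $\sum_i\min(\gamma|w_i|,r/M)\ge r/(2k)$. The coordinates with $\gamma|w_i|<r/(4kd)$ contribute at most $r/(4k)$. Hence at least $M/(4k)\ge d/(4k^2)$ coordinates have $\sigma|w_i|\ge r$.

Since $1-e^{-r^2/2}\ge r^2/3$, both cases give $1-\hat\nu(w)\ge\kappa r^2$. This implies (2).

Next fix a classifier $h$, and regard $1-2L(h)$ as a function of the secrets. Let $h_j(y,y')$ be the mean of $h(x)$ given $j$, when $u$ is generated with label $y$ and $v$ with label $y'$. Then $1-2L(h)=X_1+X_2$, where

$$X_1=\frac1m\sum_j\frac{h_j(+,+)-h_j(-,+)}2,\qquad X_2=\frac1m\sum_j\frac{h_j(-,+)-h_j(-,-)}2.$$

Given $\theta$, the variable $X_1$ is an average of $m$ independent variables of the form in Lemma 3.4. Thus $\mathbb Ee^{\lambda X_1}\le\exp(\lambda^2/(\kappa tm))$.

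Given $f_1,\dots,f_m$, one has $X_2=\frac12[G(\theta/n)-G(-\theta/n)]$, where $G(z)=\mathbb EH(z+g'')$ for some $|H|\le1$. The gradient $\nabla G(z)=\mathbb E[g''H(z+g'')]$ has norm at most $1$. So $X_2$ is an odd, $(1/n)$-Lipschitz function of $\theta$, and Gaussian concentration gives $\mathbb Ee^{\lambda X_2}\le\exp(\lambda^2/(2n^2))$.

By Cauchy–Schwarz,

$$\mathbb Ee^{\lambda(1-2L(h))}\le e^{\lambda^2V},\qquad V=\frac2{\kappa tm}+\frac1{n^2}.$$

Take $\lambda=\sqrt{2n/V}$. The prior is independent of the secrets. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-n}$,

$$\log\mathbb E_{h\sim Q_0}e^{\lambda(1-2L(h))}\le\lambda^2V+n.$$

On this event, the Donsker–Varadhan inequality shows that every $Q$ with $\mathrm{KL}(Q\|Q_0)\le n$ has $\lambda(1-2L(Q))\le\lambda^2V+2n$. Equivalently,

$$L(Q)\ge\tfrac12-\sqrt{2nV}.$$

By Theorem 2.1, with probability at least $1-\delta$ the same lower bound holds for the certificates of all these posteriors. Every other posterior has $B_S(Q)>1/2$, by (1).

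Finally, $nV=n^{-1+o(1)}$ for the convolutional network and $nV=M^{-\varepsilon+o(1)}$ for the neuron. ∎

### A.3 Proof of Theorem 4.1

Assume $b^*\le1/4$, since the claim is otherwise trivial. Take $Q^*$ with $B_S(Q^*)\le2b^*$. By (1),

$$\hat L_S(Q^*)\le2b^*,\qquad\mathrm{KL}(Q^*\|Q_0)+\log(2\sqrt n/\delta)\le4nb^*.$$

The algorithm tries every integer $\Gamma\in[1,n+1]$ and returns the best certificate found. It suffices to analyze a value with $\mathrm{KL}(Q^*\|Q_0)\le\Gamma=O(nb^*)$. Note that $\log n=O(nb^*)$ as well.

Write $z_i=y_ix_i$ and $\|z\|_\Sigma^2=z^\top\Sigma z$. Call $\mathcal N(\mu,\Sigma)$ *feasible* for $T\subseteq[n]$ if $\langle\mu,z_i\rangle\ge\|z_i\|_\Sigma$ for all $i\in T$. Its *cost* is its divergence from the prior,

$$\tfrac12\big(\|\mu\|^2+\operatorname{tr}\Sigma-D-\log\det\Sigma\big).$$

Let $\Psi(T)$ be the infimum of the feasible costs, and let $c_0=1/200$.

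**Claim 1.** If the error probabilities of $Q^*$ on $T$ sum to at most $1/2$, then $\Psi(T)\le2\Gamma+2$.

The cone $\mathcal C=\{w:\langle w,z_i\rangle>0\text{ for all }i\in T\}$ has $Q^*(\mathcal C)\ge1/2$. Data processing gives $\log(1/Q_0(\mathcal C))\le2\Gamma+2\log2$. The left side is the divergence of $Q_0(\cdot\mid\mathcal C)$ from $Q_0$. The Gaussian with the same mean and covariance has no larger divergence, because it maximizes entropy.

Under $Q_0(\cdot\mid\mathcal C)$, each $\langle w,z_i\rangle$ with $i\in T$ is nonnegative and log-concave. Such a variable $X$ satisfies $\mathbb EX^2\le2(\mathbb EX)^2$ (Karlin, Proschan and Barlow, 1961). Hence that Gaussian is feasible.

**Claim 2.** Suppose $\mathcal N(\mu,\Sigma)$ is feasible for $T$, has cost at most $\Psi(T)+c_0$, and satisfies $\langle\mu,z_j\rangle<\|z_j\|_\Sigma/8$. Then $\Psi(T\cup\{j\})\ge\Psi(T)+c_0$.

Let $\mathcal N(\mu',\Sigma')$ be feasible for $T\cup\{j\}$. It suffices to find a Gaussian feasible for $T$ whose cost is at least $c_0$ below the average of the two costs.

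Write $\Sigma=RR^\top$ and $\Sigma'=R\Lambda^2R^\top$, with $\Lambda$ positive and diagonal. Put $\bar\mu=(\mu+\mu')/2$, $\Delta=\mu'-\mu$, $s=\|z_j\|_\Sigma$ and $s'=\|z_j\|_{\Sigma'}$.

If $s'<s/4$, some entry $\lambda_i$ of $\Lambda$ is below $1/4$. Take mean $\bar\mu$ and covariance $R\big(\frac{I+\Lambda}2\big)^2R^\top$. This is feasible by the triangle inequality. It saves at least $\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\ge\log\frac54$ on the average cost.

If $s'\ge s/4$, let $G=R\Lambda R^\top$. Take mean $\bar\mu$ and covariance $G+\Delta\Delta^\top/4$. This is feasible because $z^\top Gz\le\|z\|_\Sigma\|z\|_{\Sigma'}$ and

$$\langle\bar\mu,z\rangle^2=\langle\mu,z\rangle\langle\mu',z\rangle+\langle\Delta,z\rangle^2/4.$$

The sum of its squared mean norm and its trace is at most the average of those sums. Also, $\log\det G$ is the average of the two log-determinants. The saving is therefore at least $\frac12\log(1+\Delta^\top G^{-1}\Delta/4)$. Since $\langle\Delta,z_j\rangle\ge s'/2$,

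$$\Delta^\top G^{-1}\Delta\ge\frac{\langle\Delta,z_j\rangle^2}{z_j^\top Gz_j}\ge\frac{s'}{4s}\ge\frac1{16}.$$

The saving is at least $\frac12\log\frac{65}{64}>c_0$, which proves the claim.

**The algorithm.** Start with $T=\varnothing$ and repeat the following steps.

1. Either establish that $\Psi(T)>2\Gamma+2$, or find a feasible Gaussian of cost at most $\min\{\Psi(T)+c_0,\,2\Gamma+3\}$.
2. In the first case, discard the examples in $T$ and reset $T=\varnothing$.
3. In the second case, add to $T$ a remaining example with $\langle\mu,z_j\rangle<\|z_j\|_\Sigma/8$. If there is none, stop.

Step 1 is a convex program in $(\mu,\Sigma^{1/2})$. At cost $O(n)$, the norms of these variables are polynomially bounded and $\Sigma\succeq e^{-O(n)}I$. Multiplying $\mu$ by $1+n^{-2}$ makes the constraints strict at a cost of $O(1/n)$. The ellipsoid method therefore performs this step in polynomial time.

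By Claim 2, each discarded set has $O(\Gamma)$ examples. By Claim 1, each carries more than $1/2$ of the total error $n\hat L_S(Q^*)\le2nb^*$. Hence $O((nb^*)^2)$ examples are discarded.

On stopping, return $\mathcal N\big(8\lceil\sqrt{2\log n}\rceil\mu,\Sigma\big)$. It errs with probability at most $1/n$ on each remaining example, and its cost is $O(\Gamma\log n)$. By (1), its certificate is $O(n(b^*)^2+b^*\log n)=O(n(b^*)^2)$. ∎

## Appendix B: Derivation of the linear system

This appendix proves Proposition 3.3. All norms are $\ell_1$ norms or the induced operator norms. The *residual* of a system is the sum of the absolute errors in its equations. Let $\operatorname{tail}_s(u)$ be the distance from $u$ to the $s$-sparse vectors.

Three ideas are borrowed. The $\ell_1$ estimates for expanders follow Berinde et al. (2008). Hashing a short list of candidate solutions appears in Marx (2013). Encoding assignments by indicator tables of polynomial evaluations is recalled from a 2026 reduction for the closest vector problem attributed to OpenAI; no result of that work is used.

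### B.1 Expanders

Consider a bipartite graph of left degree $q$, a multiple of $8$. Write $\partial\Lambda$ for the neighborhood of a left set $\Lambda$. The adjacency matrix $E$, with one column per left vertex, is an *$R$-expander* if $|\partial\Lambda|\ge\frac78q|\Lambda|$ whenever $|\Lambda|\le R$.

**Theorem (Guruswami, Umans and Vadhan, 2009).** Let $P$ be irreducible of degree $r$ over $\mathbb F_q$. Join each polynomial $a$ of degree below $r$ to the points

$$\big(z,\ a(z),\ (a^\tau\bmod P)(z),\ \dots,\ (a^{\tau^{j-1}}\bmod P)(z)\big)\in\mathbb F_q^{j+1},\qquad z\in\mathbb F_q.$$

Then $|\partial\Lambda|\ge\big(q-(r-1)(\tau-1)j\big)|\Lambda|$ whenever $|\Lambda|\le\tau^j$.

This gives a $\tau^j$-expander when $q\ge8r\tau j$. Below, $q$ and $\tau$ are powers of two, so the last $j$ coordinates are additive in $a$.

**Lemma B.1.** Let $E$ be an $R$-expander.

(a) Every $R$-sparse $f$ satisfies $\|Ef\|\ge\frac34q\|f\|$.

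(b) If $|\Lambda|\le R$, the span $V(\Lambda)$ of the columns indexed by $\Lambda$ is the range of a projection of norm at most $4/3$.

(c) Let $s$ be a positive integer with $3s\le R$, and let $Y_0$ be a set of at most $qs$ right vertices. There is a left set $\Lambda^*$ of size at most $3s$ such that every $R$-sparse $f$ satisfies

$$q\,\|f|_{\text{outside }\Lambda^*}\|\le4\,\|(Ef)|_{\text{outside }Y_0}\|.$$

*Proof.* Let $|\Lambda|\le R$. By Hall's theorem, the vertices of $\Lambda$ can be assigned disjoint sets of $7q/8$ neighbors each. Let $(Gy)_a$ be $1/q$ times the sum of $y$ over the set assigned to $a$. Then $\|G\|\le1/q$.

On $\mathbb R^\Lambda$, the matrix $GE$ is nonnegative, with diagonal $7/8$ and column sums at most $1$. So $\|GE-I\|\le1/4$ and $\|(GE)^{-1}\|\le4/3$. This gives (a), and the projection $E(GE)^{-1}G$ gives (b).

For (c), start with $\Lambda^*=\varnothing$. Repeatedly add a left vertex that has at least $q/2$ neighbors in $Y'=Y_0\cup\partial\Lambda^*$. Throughout, $|\partial\Lambda^*|\le qs+q|\Lambda^*|/2$. This would contradict expansion at size $3s$, so the process stops earlier.

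Let $f'$ be the part of $f$ outside the final $\Lambda^*$. The norm of $Ef'$ on $Y'$ is at most $\frac q2\|f'\|$. By (a), its norm outside $Y'$ is at least $\frac q4\|f'\|$. Outside $Y'$ it equals $Ef$. ∎

### B.2 A system with a large sparsity gap

Let $W=2^{\ell^3}$. Use the expander $E$ with $r=\tau=N$, $q=N^3$ and $j=2\ell^2+1$. It is an $NW^2$-expander, and its right side $Y$ has size $2^{O(\ell^3)}$.

Regard assignments in $\{0,1\}^N$ as coefficient vectors of polynomials, and pad partial assignments with zeros. Let $\chi(a)\in\mathbb R^Y$ be the column of $a$.

Define the linear *merge* map $\mathbb R^Y\otimes\mathbb R^Y\to\mathbb R^Y$ by

$$e_{(z,c)}\otimes e_{(z',c')}\mapsto\mathbf 1[z=z']\,e_{(z,c+c')}.$$

It sends $\chi(a)\otimes\chi(a')$ to $\chi(a+a')$. It increases neither the norm nor the size of the support.

**A tester for one literal.** The assignments that make a literal true form a product $\prod_i\Omega_i$, with $\Omega_i\subseteq\{0,1\}$. For an interval $I\subseteq[N]$, let $\Omega_I$ be the corresponding set of partial assignments.

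Take the binary tree of dyadic intervals of $[N]$. For each leaf $i$ and each $b\in\Omega_i$, introduce a tensor of unknowns $u_{i,b}\in(\mathbb R^Y)^{\otimes\ell}$. Put

$$U_i=\sum_{b\in\Omega_i}\chi(be_i)\otimes u_{i,b}.$$

For a node $I$ with children $I_0$ and $I_1$, define $U_I$ by merging the first two factors of $U_{I_0}$. Impose the equations saying that $U_{I_0}$ equals $U_{I_1}$ with its first two factors exchanged. The *output* of the tester is $U_{[N]}\in\mathbb R^Y$.

Every $a\in\Omega_{[N]}$ gives an integer solution with output $\chi(a)$. In it, $U_I=\chi(a_I)\otimes\chi(a_{J_1})\otimes\chi(a_{J_2})\otimes\cdots$, where $J_1,J_2,\dots$ are the siblings of $I$ and of its successive ancestors. The unknowns of this solution have norm $Nq^\ell$.

**Lemma B.2.** Suppose that at most $W$ unknowns are nonzero and the residual is at most $\epsilon$. Each node $I$ of height $i$ has a list $\Lambda_I\subseteq\Omega_I$, of size at most $3W$, such that $U_I$ is within distance $50^i\epsilon$ of the space of tensors whose first factor lies in $V(\Lambda_I)$.

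*Proof.* At a leaf the distance is zero. Suppose the statement holds for the children of $I$, with error $e\ge\epsilon$, and write $U=U_{I_0}$.

Let $\Pi_0$ and $\Pi_1$ be the projections of Lemma B.1(b) for the two lists, acting on the first and second factors respectively. Then $\|U-\Pi_0U\|\le\frac73e$. By the equations at $I$, also $\|U-\Pi_1U\|\le\frac{14}3e$. Hence

$$\|U-\Pi_0\Pi_1U\|\le\tfrac73e+\tfrac43\cdot\tfrac{14}3e\le9e.$$

After merging, $U_I$ is within $9e$ of a tensor $(E\otimes\mathrm{Id})f$. Each slice of $f$ along its first factor is supported on $\Lambda_{I_0}+\Lambda_{I_1}\subseteq\Omega_I$, a set of size at most $9W^2$.

The tensor $U_I$ has at most $qW$ nonzero entries. Let $Y_0$ be the set of their first coordinates, and apply Lemma B.1(c) with $s=W$ to every slice. The set $\Lambda^*$ is the same for all slices. Deleting the part of $f$ outside $\Lambda^*$ therefore moves $(E\otimes\mathrm{Id})f$ by at most $36e$.

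Take $\Lambda_I=\Lambda^*\cap(\Lambda_{I_0}+\Lambda_{I_1})$. The total error is at most $45e$. ∎

**The base system.** Use one tester for each occurrence of a literal, and let $u$ collect all their unknowns. For a clause $C$, let $O_C$ be the sum of the outputs of its testers. Fix a clause $C_1$, add an *input* unknown $w_0$, and impose

$$O_C=O_{C_1}\ \text{ for every }C,\qquad\sum_{y\in Y}O_{C_1}(y)=qw_0.$$

There are $2^{O(\ell^4)}$ unknowns and equations. Each column of the coefficient matrix has norm $N^{O(1)}$.

If the formula is satisfiable, use a satisfying assignment in the tester of one true literal per clause, and set the other testers to zero. This gives an integer solution with $w_0=1$ and $\|u\|\le2^{O(\ell^2)}$.

Suppose instead that the formula is unsatisfiable. Let $u$ be $W$-sparse with residual $\epsilon$, and put $e=50^\ell\epsilon$. Lemma B.2 gives $9W$-sparse vectors $f_C$, supported on assignments that satisfy $C$, with $\|O_C-Ef_C\|\le3e$. By Lemma B.1(a), $\|f_C-f_{C_1}\|\le10e/q$.

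Every assignment lies outside the support of some $f_C$. Hence $\|f_{C_1}\|\le10Ne/q$, and so $q|w_0|\le(10N+4)e$. Truncating a general $u$ to its $W$ largest entries now gives

$$|w_0|\le N^{O(1)}\big(\text{residual}+\operatorname{tail}_W(u)\big).\tag{4}$$

### B.3 Making the gap nearly as large as the dimension

Let $\tau=2^{\ell^2}$, so that $W=\tau^\ell$. Let $J=O(\ell^2)$ be the least integer with $\tau^J\ge\dim u$. Let $q'$ be the least power of two with $q'\ge8J^2\tau$.

For $\ell<j\le J$, take the $\tau^j$-expander over $\mathbb F_{q'}$ with $r=J$. Keep $\dim u$ of its columns and call the result $E_j$. Put $s_j=\tau^{j-1}/4$. The number of rows of $E_j$ is at most $s_j2^{O(\ell^2\log\ell)}$.

Apply Lemma B.1(c) with $s=s_j$, with $f$ the $\tau^j$ largest entries of $u$, and with $Y_0$ the positions of the $s_j$ largest entries of $E_ju$. It gives

$$\operatorname{tail}_{\tau^{j-1}}(u)\le\frac4{q'}\Big(\operatorname{tail}_{s_j}(E_ju)+q'\operatorname{tail}_{\tau^j}(u)\Big)+\operatorname{tail}_{\tau^j}(u)\le\operatorname{tail}_{s_j}(E_ju)+5\operatorname{tail}_{\tau^j}(u).$$

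Since $\operatorname{tail}_{\tau^J}(u)=0$, iteration yields

$$\operatorname{tail}_W(u)\le5^J\sum_j\operatorname{tail}_{s_j}(E_ju).\tag{5}$$

A *block* is the base system together with new unknowns $v_j$ and the equations $v_j=E_ju$. If the formula is unsatisfiable, (4) and (5) give

$$\text{residual of the block}+\sum_j\operatorname{tail}_{s_j}(v_j)\ge\beta|w_0|,\qquad\beta=2^{-O(\ell^2)}\le1.\tag{6}$$

If it is satisfiable, every integer input $w_0$ extends to an integer solution of the block of norm at most $2^{O(\ell^2)}|w_0|$.

Define systems $\mathcal G(M')$ recursively. If $M'\le1$, the system is a single input unknown with no equations. Otherwise it is a block in which each entry of each $v_j$ is the input of its own copy of $\mathcal G(M'/s_j)$. Let $A$ be the coefficient matrix of $\mathcal G(M)$, with its input as coordinate $0$. Since $s_j\ge W/4$ and $M=W^{\ell^2}$, the recursion has depth at most $2\ell^2$.

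**Size.** Each block is reached through a sequence of indices $j$ with $\prod s_j<M$. One such sequence accounts for at most $M2^{O(\ell^4\log\ell)}$ blocks. There are at most $(J+1)^{2\ell^2}$ sequences, and each block has size $2^{O(\ell^4)}$.

For large $\ell$, the matrix $A$ thus has at most $kM$ rows and columns, and its entries have magnitude at most $k$. It can be written down in time polynomial in $M$. Pad it with zeros to a square matrix with $M\le d\le kM$.

**Property (i).** Start from the input $1$ and extend it through every block. The resulting integer solution has norm $2^{O(\ell^4)}\le k$.

**Property (ii).** Let the *charge* of a system be its residual plus $\sum\min(|w_i|,\rho)$ over its unknowns. The claim is that $\mathcal G(M')$, if its depth is at most $i$, has charge at least $\beta^i\min(|w_0|,\rho M')$. This is clear for $M'\le1$.

Otherwise, the copies attached to the top block have disjoint unknowns and equations. By induction, those attached to $v_j$ have total charge at least

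$$\beta^{i-1}\sum_z\min\big(|v_{j,z}|,\ \rho M'/s_j\big)\ge\beta^{i-1}\min\big(\rho M',\ \operatorname{tail}_{s_j}(v_j)\big).$$

Indeed, either at least $s_j$ entries reach the cap $\rho M'/s_j$, or no entry outside the $s_j$ largest does. Summing over $j$, adding the residual of the top block and using (6) proves the claim.

Since $\beta^{2\ell^2}\ge1/k$ for large $\ell$, the case $M'=M$ is property (ii). ∎
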